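# One Teleportation Removes the Spectral Bias of Wide Deep ReLU Networks in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Rescaling the neurons of a ReLU network changes how it trains without changing the function it computes. Teleportation exploits this freedom, but it has been unclear how much a nonlinear network can gain from it. We study the squared loss on the unit ball of $\mathbb R^d$, with $d$ and the depth fixed. Take a Gaussian-initialized network with at least two hidden layers, each of width $\tilde\Omega(k^3)$, where the last is the widest and has width $\tilde\Omega(k^{d+3/2})$. With high probability, one label-free rescaling lets a single gradient step with a small learning rate fit every bounded $k$-Lipschitz target to any fixed accuracy.

Without teleportation, the infinite-width network needs $\Omega(k^{d+1})$ stable steps on some such target. So does every network with one hidden layer and bounded initial output, at any width and under any sequence of function-preserving teleportations. At polynomial widths, the teleported step also attains the minimax rate for noisy Lipschitz regression, up to logarithms. When the target is a localized correction of the initial function, amplifying only the neurons with large gradients beats every linear estimator by a polynomial factor in the worst case.

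## 1 Introduction

A parameter symmetry changes the weights of a network and preserves its loss. Teleportation uses such symmetries to reach a point from which optimization is easier (Armenta et al., 2023; Zhao et al., 2022). Zhao et al. (2024) relate it to Newton's method, ask when a single teleportation suffices, and observe that it can improve generalization.

The known speedups, however, concern convex losses and an oracle that searches a whole level set (Zhao et al., 2024; Mishkin et al., 2025). The symmetry group of a real network is far smaller than a level set. One might therefore expect it to repair a badly scaled initialization and little more.

We show that it can remove an obstruction that is present at the standard initialization. ReLU networks have a *spectral bias*: in the kernel regime, learning frequency $k$ in dimension $d$ takes order $k^{d+1}$ steps, and depth does not change this exponent (Basri et al., 2019; Bietti & Bach, 2021). Once teleportation is allowed, depth matters. A random deep network contains rare neurons that are active only on a small region, and these neurons form an approximate partition of unity. Amplifying them makes the tangent kernel an approximate identity.

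For fixed dimension and depth, and the squared loss, our contributions are:

- a proof that wide Gaussian networks with at least two hidden layers contain partitions of unity, with the sharp width exponent for the last hidden layer (Theorem 3.1, Proposition 3.2);
- a label-free teleportation of these networks after which gradient descent, with a small learning rate, fits Lipschitz targets in one step and interpolates separated data at a rate independent of the data (Theorem 3.3);
- a lower bound of order $k^{d+1}$ stable steps for one hidden layer, valid for all widths and all function-preserving teleportations (Theorem 3.5);
- a nearly minimax test error after one step, and a polynomial gain over linear estimators for localized corrections (Theorem 4.1, Proposition 4.2).

## 2 Related Work

**Teleportation and rescaling.** Zhao et al. (2022) prove that one teleportation suffices for convex quadratics, and Zhao et al. (2024) give a sufficient condition involving third derivatives. Mishkin et al. (2025) show that level set teleportation helps under Hessian stability, and point out the gap between level sets and symmetry orbits. Imbalance between layers speeds up linear networks (Tarmoun et al., 2021). Lebeurrier et al. (2026) propose a rescaling criterion for ReLU networks and report faster training. Rescaling is a diagonal preconditioner, and Jambulapati et al. (2023) compute optimal ones for a given matrix. To our knowledge, no earlier result shows that a symmetry changes the spectral bias exponent.

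**Spectral bias.** Rahaman et al. (2019) documented the phenomenon, and its analysis relies on the neural tangent kernel (Jacot et al., 2018). Existing remedies change the input encoding (Tancik et al., 2020) or precondition with eigenvectors of the kernel matrix (Geifman et al., 2024). We keep the architecture, the initial function and the optimizer. Our lower bound uses an oscillating radial target, as do Eldan & Shamir (2016), and a dissipation argument similar to that of Wojtowytsch & E (2020).

**Structure inside random networks.** Chui et al. (1994) showed that two hidden layers with chosen weights permit localized approximation, while one does not. Here the weights are random. Selecting neurons is related to lottery tickets (Malach et al., 2020) and to reweighting random features (Sinha & Duchi, 2016). One step of our proof is a Gaussian analogue of the isolation lemma (Mulmuley et al., 1987). Our averaging operator has the Durrmeyer form (Berdysheva & Jetter, 2010). The advantage of thresholding over linear estimators goes back to Donoho & Johnstone (1998).

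## 3 Guarantees for Optimization

**Networks.** Let $\mathbb B$ be the closed unit ball of $\mathbb R^d$, let $\tilde x=(x,1)$, and let $\sigma$ be the ReLU, with $\sigma'(0)=0$. A network with $N\ge2$ hidden layers is given by $\Phi_0(u)=u$ and
$$\Phi_l(u)=\sqrt{2/m}\;\sigma(W_l\Phi_{l-1}(u))\in\mathbb R^m\qquad(1\le l<N),$$
$$\phi_j(x)=\sqrt{2/M}\;\sigma\big(\langle g_j,\Phi_{N-1}(\tilde x)\rangle\big),\qquad f_\theta=\sum_{j=1}^M a_j\phi_j .$$
All weights are initially independent standard Gaussians, and all are trained. We write $f_t$ for the network after $t$ steps and $\phi_j$ for the initial features.

Throughout, $\ell=\log M$. Constants $C,c>0$ depend only on $d$ and $N$, and $M$ exceeds such a constant. *Overwhelming probability* means probability at least $1-Ce^{-c\ell^2}$.

**Loss and stable steps.** The loss is $\mathcal L(\theta)=\frac12\mathbb E(f_\theta(x)-y)^2$. The input law $\nu$ on $\mathbb B$ may be a population or an empirical distribution. We write $\nu(f)=\int f\,d\nu$, and norms and inner products of functions are those of $L^2(\nu)$.

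Let $K_\theta$ be the operator with kernel $\langle\nabla_\theta f(x),\nabla_\theta f(x')\rangle$. Its norm $\lambda(\theta)$ is the Gauss–Newton sharpness. We call a step $\theta^+=\theta-\eta\nabla\mathcal L(\theta)$ *stable* if
$$\eta\max\{\lambda(\theta),\lambda(\theta^+)\}\le2\quad\text{and}\quad \mathcal L(\theta^+)\le\mathcal L(\theta)-\tfrac\eta4\|\nabla\mathcal L(\theta)\|^2 .$$
Counting stable steps prevents a teleportation from winning merely by enlarging the effective learning rate.

**Symmetry teleportation.** For $s\in(0,\infty)^M$, the map $(g_j,a_j)\mapsto(s_jg_j,a_j/s_j)$ preserves $f_\theta$ on all inputs. Our upper bounds use only this symmetry.

### 3.1 Localized neurons at initialization

**Theorem 3.1 (Partition of unity).** *Let $0<h\le\gamma\le1/10$, and suppose that*
$$\ell^{14}\gamma^{-2}h^{-3}\le m\le M,\qquad M\ge \ell^{3d+4}\gamma^{-2}h^{-d-3/2}.\tag{1}$$
*With overwhelming probability there are $\alpha_j\in[0,M^C]$, depending only on the hidden weights, such that the functions $\psi_j=\alpha_j\phi_j$ on $\mathbb B$ satisfy:*

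1. *each set $\{\psi_j>0\}$ has diameter at most $h$;*
2. *$|\sum_j\psi_j-1|\le\gamma$ everywhere;*
3. *for every ball of radius $h$, the $\psi_j$ that do not vanish on it satisfy $\sum\|\psi_j\|_\infty\le C\ell^{3d}$.*

The proof is in Appendix A. A preactivation in the last hidden layer is a Gaussian field, which falls by about $h^{3/2}$ at distance $h$ from its maximum. So about one neuron in $h^{-3/2}$ is active only on a set of size $h$. The main difficulty is to show that these sets are evenly spread, although the earlier layers may have far fewer than $h^{-d}$ neurons.

Any family with properties 1 and 2 has at least $ch^{-d}$ members. For random networks, the extra factor $h^{-3/2}$ is also necessary.

**Proposition 3.2.** *Assume only the first condition in (1). The probability that some $\alpha_j\ge0$ satisfy properties 1 and 2 is at most $C\ell Mh^{d+3/2}+Ce^{-c\ell^2}$.*

### 3.2 Teleportation and Gauss–Newton steps

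Given a learning rate $\eta$, we teleport once, before training, with
$$s_j^2=1+\frac{\alpha_j}{\eta\,\nu(\phi_j)}\qquad(s_j=1\text{ if }\nu(\phi_j)=0).\tag{2}$$
This rule does not use the labels. Afterwards $\eta K_\theta=A+O(\eta)$, where
$$Ar=\sum_{j:\,\nu(\psi_j)>0}\psi_j\,\frac{\nu(\psi_jr)}{\nu(\psi_j)} .$$
The operator $A$ averages over distance $h$, so it is close to the identity on functions that vary little at that scale. A gradient step therefore changes the predictions by almost exactly the residual, as a Gauss–Newton step does to first order.

**Theorem 3.3 (Convergence after one teleportation).** *Assume (1). With overwhelming probability over the initialization, the following holds for every $\nu$, for gradient descent started after the teleportation (2).*

*(a) Let $y=f^*(x)$, where $|f^*|\le1$ and $f^*$ is $k$-Lipschitz. If $\eta\le M^{-C}$, then on the support of $\nu$,*
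$$|f_1-f^*|\le 2kh+C\gamma\ell .$$
*If $A(f^*-f_0)\ne0$, this step is stable for all sufficiently small $\eta$.*

*(b) Let $\nu$ be uniform on $n$ points with pairwise distances greater than $h$, with arbitrary labels. If $\eta$ is small enough, depending on the network and the data, then for all $t\ge0$,*
$$\max_i|f_t(x_i)-y_i|\le(2\gamma)^t\max_i|f_0(x_i)-y_i|,\qquad \|\eta K_{\theta_t}-I\|\le2\gamma .$$

The proof is in Appendix B. For $k\ge1$ and a fixed accuracy $\delta$, take $\gamma=c\delta/\ell$ and $h=\gamma/k$ in (a). This gives the widths stated in the abstract. In (b), fix $\gamma$ and suppose that $d\ge2$ and the separation has order $n^{-1/d}$. Then $\tilde O(n^{1+9/(2d)})$ parameters suffice.

### 3.3 When one teleportation suffices, and when none does

The gradient norm is typically unbounded on a rescaling orbit, so we measure it relative to sharpness. With residual $r=y-f_\theta$, every parameter satisfies $\|\nabla\mathcal L\|^2=\langle r,K_\theta r\rangle\le2\lambda\mathcal L$. The kernel bound in Theorem 3.3(b) shows that the iterates nearly attain this maximum.

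**Corollary 3.4.** *In Theorem 3.3(b), every iterate satisfies $\|\nabla\mathcal L\|^2/\lambda\ge2(1-4\gamma)\mathcal L$. It therefore maximizes $\|\nabla\mathcal L\|^2/\lambda$ over its entire level set, up to the factor $1-4\gamma$.*

Both teleportation and depth are needed. Fix a nonzero smooth function $\chi$ with $|\chi|\le1$, supported in $\{1/4\le|x|\le1/2\}$, and set
$$y_k(x)=\chi(x)\cos(k|x|^2).$$
For $k\ge1$ this function is $Ck$-Lipschitz, so Theorem 3.3(a) applies to it.

**Theorem 3.5 (Lower bounds).** *Let $\nu$ be uniform on $\mathbb B$ and let $k\ge C$. Take $f^*=\pm y_k$, with a sign for which $\langle f_0,f^*\rangle\le0$. In each setting below, reaching $\|f_T-f^*\|\le\frac12\|f^*\|$ with stable steps requires*
$$T\ge \frac{c\,k^{d+1}}{(1+\|f_0\|)^2}.$$

*(a) The network is $\sum_ja_j\sigma(\langle w_j,\tilde x\rangle)$, with any width and any initial weights. Before each step it may be replaced by any network of this form that computes the same function on $\mathbb B$. The learning rates may be adaptive.*

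*(b) The network has $N\ge2$ hidden layers, is not teleported, and follows the infinite-width dynamics $f_{t+1}=f_t+\eta_tK_\infty(f^*-f_t)$, where $K_\infty$ is its neural tangent kernel.*

The proof is in Appendix C. Part (a) involves no linearization. It allows feature learning, splitting of neurons, insertion of cancelling pairs, and teleportations chosen with knowledge of the target.

## 4 Guarantees for Generalization

### 4.1 Test error after one step

Let $(x_i,y_i)_{i\le n}$ be i.i.d., with $x_i\sim\nu$ and $y_i=f^*(x_i)+\xi_i$, where $|\xi_i|\le1$ and $\mathbb E[\xi_i\mid x_i]=0$. We train on the empirical loss $\mathcal L_n$ and use the empirical distribution in (2).

We also consider a rule that favors large gradients, as Zhao et al. (2022) do. *Selective teleportation* applies (2) to neuron $j$ only if
$$\Big(\frac{\partial\mathcal L_n}{\partial a_j}\Big)^2>\frac{\ell^2}{n}\,\frac{\partial^2\mathcal L_n}{\partial a_j^2},\tag{3}$$
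and sets $s_j=1$ otherwise.

**Theorem 4.1.** *Assume (1) with $h=\gamma=n^{-1/(d+2)}\le1/10$, and let $\eta\le M^{-C}$. With overwhelming probability over the initialization, the following holds, where expectations are over the sample.*

*(a) For every $\nu$ and every 1-Lipschitz $f^*$ with $|f^*|\le1$, teleportation (2) gives*
$$\mathbb E\|f_1-f^*\|^2\le\ell^Cn^{-2/(d+2)}.$$

*(b) Let $\nu$ be uniform. Suppose that $f^*-f_0$ is 1-Lipschitz, bounded by 1, and zero outside an unknown ball of radius $R\in[h,1]$. Then selective teleportation gives*
$$\mathbb E\|f_1-f^*\|^2\le\ell^CR^dn^{-2/(d+2)}.$$

For polynomial $M$, part (a) is the minimax rate up to logarithms (Stone, 1982). The proofs also apply when the output weights start at zero, in which case (b) concerns a localized target.

### 4.2 Comparison with linear estimators

Call an estimator *linear* if $\hat f=f_0+\sum_i(y_i-f_0(x_i))V_i$, where the functions $V_i$ do not depend on the labels. This class contains all kernel methods with label-independent tuning. In particular, it contains the unteleported infinite-width network with any label-independent step sizes and stopping time.

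**Proposition 4.2.** *Let $\nu$ be uniform, let the $\xi_i$ be independent random signs, and let $R=n^{-1/(2d+2)}\le1/4$. Every linear estimator has expected squared error at least $cR^dn^{-1/(d+1)}$ on some target from Theorem 4.1(b).*

Selective teleportation thus improves the worst-case error by the factor $n^{d/((d+1)(d+2))}$, up to logarithms. Both proofs are in Appendix D.

## 5 Discussion

The spectral bias of a wide deep ReLU network depends on the point of its symmetry orbit at which training starts. With one hidden layer, the bias persists at every point of every orbit. Teleportation therefore separates depths that the usual tangent kernel does not.

The results have several limits:

- The constants depend on dimension and depth, and the width grows exponentially with dimension.
- The rescalings are large and the learning rate is small, so the output layer does nearly all of the learning.
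- We count gradient steps and do not analyze the cost of finding the $\alpha_j$.
- The lower bound for unteleported deep networks concerns the infinite-width limit.
- Localization uses the zero region of the ReLU, so leaky ReLU networks are not covered.

It remains open whether repeated teleportation, combined with feature learning, can remove the factor $h^{-3/2}$ from the width.

## References

- M. Armenta et al. Neural teleportation. *Mathematics*, 11(2), 2023.
- R. Basri, D. Jacobs, Y. Kasten, S. Kritchman. The convergence rate of neural networks for learned functions of different frequencies. *NeurIPS*, 2019.
- E. Berdysheva, K. Jetter. Multivariate Bernstein–Durrmeyer operators with arbitrary weight functions. *J. Approx. Theory*, 162, 2010.
- A. Bietti, F. Bach. Deep equals shallow for ReLU networks in kernel regimes. *ICLR*, 2021.
- S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.
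- C. Chui, X. Li, H. Mhaskar. Neural networks for localized approximation. *Math. Comp.*, 63, 1994.
- D. Donoho, I. Johnstone. Minimax estimation via wavelet shrinkage. *Ann. Statist.*, 26, 1998.
- R. Eldan, O. Shamir. The power of depth for feedforward neural networks. *COLT*, 2016.
- A. Geifman, D. Barzilai, R. Basri, M. Galun. Controlling the inductive bias of wide neural networks by modifying the kernel's spectrum. *TMLR*, 2024.
- A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel. *NeurIPS*, 2018.
- A. Jambulapati, J. Li, C. Musco, K. Shiragur, A. Sidford, K. Tian. Structured semidefinite programming for recovering structured preconditioners. arXiv:2310.18265, 2023.
- A. Lebeurrier, T. Vayer, R. Gribonval. Path-conditioned training: a principled way to rescale ReLU neural networks. arXiv:2602.19799, 2026.
- E. Malach, G. Yehudai, S. Shalev-Shwartz, O. Shamir. Proving the lottery ticket hypothesis. *ICML*, 2020.
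- A. Mishkin, A. Bietti, R. Gower. Level set teleportation: an optimization perspective. *AISTATS*, 2025.
- K. Mulmuley, U. Vazirani, V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 7, 1987.
- N. Rahaman et al. On the spectral bias of neural networks. *ICML*, 2019.
- A. Sinha, J. Duchi. Learning kernels with random features. *NeurIPS*, 2016.
- C. Stone. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*, 10, 1982.
- M. Tancik et al. Fourier features let networks learn high frequency functions in low dimensional domains. *NeurIPS*, 2020.
- S. Tarmoun, G. França, B. Haeffele, R. Vidal. Understanding the dynamics of gradient flow in overparameterized linear models. *ICML*, 2021.
- S. Wojtowytsch, W. E. Can shallow neural networks beat the curse of dimensionality? *IEEE Trans. Artif. Intell.*, 1, 2020.
- B. Zhao, N. Dehmamy, R. Walters, R. Yu. Symmetry teleportation for accelerated optimization. *NeurIPS*, 2022.
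- B. Zhao, R. Gower, R. Walters, R. Yu. Improving convergence and generalization using parameter symmetries. *ICLR*, 2024.

# Appendix

Appendix A constructs the partition of unity. Appendices B and C prove the upper and lower bounds for optimization, and Appendix D treats generalization. The standard concentration inequalities that we use are in Boucheron et al. (2013). An intersection of $M^C$ events of overwhelming probability again has overwhelming probability. The symbol $\vartheta$ denotes any quantity bounded by $Ce^{-c\ell^2}$.

## A Localized neurons

The network is positively homogeneous in $\tilde x$, so we work on the unit sphere $\mathbb S\subset\mathbb R^{d+1}$ with geodesic distance. Write $W=(W_1,\dots,W_{N-1})$, $\Phi=\Phi_{N-1}$ and $z_{W,g}=\langle g,\Phi\rangle$. Set
$$\rho=h/16,\qquad\rho_0=\rho/\ell^3,\qquad\epsilon=\rho^{3/2}/\ell^2,\qquad\zeta=\gamma\epsilon/\ell^2 .$$
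The first condition in (1) implies that all of these are at least $M^{-C}$, and that $\ell^2/\sqrt m\le64\zeta/\ell$. Hence $C\ell^2/\sqrt m\le\zeta$ for any fixed $C$, once $M$ is large.

### A.1 Two Gaussian estimates

**Lemma A.1.** *Let $g$ be a standard Gaussian vector of dimension at most $M$.*

*(a) If $U$ is a $C$-Lipschitz vector-valued map on a subset of a ball of radius $C$ in $\mathbb R^{2d+2}$, then $\sup|\langle g,U\rangle|\le\ell\sup\|U\|+1/M$ with overwhelming probability.*

*(b) If $0\le\Psi\le1$ and $\|v\|\le1$, then $\mathbb E\Psi(g+v)\le e^{2\ell\|v\|}\,\mathbb E\Psi(g)+\vartheta$.*

*Proof.* For (a), apply the Gaussian tail bound on an $M^{-3}$-net, and use $\|g\|\le M$ between net points.

For (b), the law of $g+v$ has density $e^{\langle x,v\rangle-\|v\|^2/2}$ with respect to that of $g$. This density is at most $e^{2\ell\|v\|}$ on $\{\langle x-v,v\rangle\le\ell\|v\|\}$. The complement has probability at most $e^{-\ell^2/2}$ under the law of $g+v$. ∎

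### A.2 The earlier layers

Fix a maximal $(\rho/10)$-separated set $\mathcal O\subset\mathbb S$.

**Lemma A.2.** *Under the first condition in (1), with overwhelming probability $W$ belongs to the set $\mathcal G$ of tuples with the following properties.*

- *(G1) $\|W_l\|\le3\sqrt m$ for all $l$.*
- *(G2) There is $v_*$ with $c\le\|v_*\|\le C$ and $|\langle v_*,\Phi\rangle-1|\le\zeta$ on $\mathbb S$.*
- *(G3) For each $o\in\mathcal O$ there is $v_o$ with $\|v_o\|\le C$ such that $\langle v_o,\Phi(u)-\Phi(u')\rangle\ge\rho^{3/2}/4$ whenever $\operatorname{dist}(u,o)\le\rho/10$ and $\operatorname{dist}(u',o)\ge2\rho$.*
- *(G4) For $u\in\mathbb S$ and $|e|\le1$, we have $\|\Phi(u+e)+\Phi(u-e)-2\Phi(u)\|\le C(|e|^{3/2}+\ell/\sqrt m)$.*

*Proof.* (G1) is the standard norm bound for Gaussian matrices. It makes every $\Phi_l$ $C$-Lipschitz. It therefore suffices to prove the remaining estimates at fixed points and take a union bound over a net of size $M^C$.

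*Passing through a layer.* Condition on the layers up to $l\ge0$, and let $\|v\|\le C$. Set $v'=\sqrt{2/m}\,W_{l+1}v$, so that $\|v'\|\le C$. For a Gaussian vector $w$ we have $\mathbb E\langle w,v\rangle\sigma(\langle w,p\rangle)=\langle v,p\rangle/2$. Bernstein's inequality then gives
$$|\langle v',\Phi_{l+1}(u)\rangle-\langle v,\Phi_l(u)\rangle|\le C\ell/\sqrt m$$
with overwhelming probability. So it suffices to construct $v_*$ and $v_o$ in layers 0 and 1.

*(G2).* Let $w_i$ be the rows of $W_1$. For a function $\omega$, the vector $v=(\omega(w_i))_i/\sqrt{2m}$ satisfies
$$\langle v,\Phi_1(u)\rangle=\frac1m\sum_i\omega(w_i)\sigma(\langle w_i,u\rangle).\tag{4}$$
For $\omega=\sqrt{2\pi}$ the mean is 1, and the deviation is at most $C\ell/\sqrt m$. This proves (G2), where $\|v_*\|\ge c$ follows from $\|\Phi\|\le C$. It also shows that $\|\Phi_l(u)\|\ge c$ on $\mathbb S$ for every $l$.

*(G3).* Fix a smooth even $\beta:\mathbb R\to[0,1]$ that equals 1 on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. With $\varphi$ the Gaussian density and $t=\langle w,o\rangle$, take
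$$\omega(w)=\rho^{-1/2}\beta''(t/\rho)/\varphi(t).$$
If $u$ is at distance $\delta$ from $o$, then $\langle w,u\rangle=t\cos\delta+\xi\sin\delta$ for an independent standard Gaussian $\xi$. Two integrations by parts in $t$ show that the mean of (4) is $\rho^{3/2}p(\delta)$, where
$$p(\delta)=|\cos\delta|\;\mathbb E\,\beta(\xi\tan\delta/\rho),\qquad p(\pi/2)=0 .$$
We have $p\ge0.99$ for $\delta\le\rho/10$, and $p\le\min\{1,\rho/|\tan\delta|\}$ always. Hence $p(\delta)+\cos\delta$ is at least $1.9$ for $\delta\le\rho/10$ and at most $1.5$ for $\delta\ge2\rho$.

Since $|\omega|\le C\rho^{-1/2}\mathbf 1\{|t|\le\rho\}$, the $q$-th absolute moment of a summand in (4) is at most $C^qq!\,\rho^{1-q/2}$. As $m\ge\ell^2/\rho$, Bernstein's inequality bounds the deviation by $C\ell/\sqrt m$. By Chernoff's bound, at most $2\rho m$ rows have $|t|\le\rho$, so $\|v\|\le C$.

Now add the function $\rho^{3/2}\cos\delta$, which is represented in layer 0 by $\rho^{3/2}o$. The resulting margin is at least $0.4\rho^{3/2}-2\zeta\ge\rho^{3/2}/4$.

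*(G4).* By the Lipschitz bound we may assume $|e|\le c$. Let $\Delta_l$ be the second difference in layer $l$, so that $\Delta_0=0$. Put $p=\Phi_l(u)$ and $q=\Phi_l(u+e)-p$. Then $\|q\|\le C|e|\le\|p\|/2$ and $\Phi_l(u-e)=p-q+\Delta_l$. The identity $\sigma(a+b)+\sigma(a-b)-2\sigma(a)=(|b|-|a|)_+$ gives
$$\|\Delta_{l+1}\|\le C\|\Delta_l\|+\sqrt{2/m}\,\big\|(|W_{l+1}q|-|W_{l+1}p|)_+\big\| .$$
Each coordinate of the last vector is at most $(\|q\||\xi|-\|p\||t|/2)_+$ for independent standard Gaussians $\xi,t$. Its second moment is at most $C\|q\|^3/\|p\|\le C|e|^3$. The last term is also a $C/\sqrt m$-Lipschitz function of $W_{l+1}$. Gaussian concentration and induction on $l$ complete the proof. ∎

### A.3 A single neuron

For a continuous function $z$ on $\mathbb S$, define
$$F(z)=\max z,\qquad B(z)=\max_{\operatorname{dist}(u,u')\ge4\rho}\min\{z(u),z(u')\}.$$
Both functionals are monotone and rotation invariant, and both commute with adding constants. For $t\in[0,\epsilon]$, call $z$ *$t$-accepted* if
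$$\epsilon\le F(z)\le2\epsilon+t\quad\text{and}\quad B(z)\le-2\epsilon+t .$$
In that case $B(z)<0$, so $\{z>0\}$ has diameter at most $4\rho$.

**Lemma A.3.** *Fix $W\in\mathcal G$, and let $z=z_{W,g}$ for a standard Gaussian $g$.*

*(a) With overwhelming probability, $F(z)\ge\epsilon$ implies that $z\ge\epsilon/2$ on a cap of radius $\rho_0/2$.*

*(b) The probability that $z$ is $0$-accepted is at least $c\epsilon$.*

*Proof.* (a) By (G4) and Lemma A.1(a), all second differences of $z$ with $|e|\le\rho_0$ have absolute value at most $C\ell\rho_0^{3/2}+\zeta\le\epsilon/4$. Let $u$ maximize $z$ on $\mathbb S$, let $e\perp u$ with $|e|\le\rho_0$, and put $\kappa=\sqrt{1+|e|^2}$. Homogeneity gives $z(u-e)\le\kappa F$. Therefore
$$z\big((u+e)/\kappa\big)\ge\frac{(2-\kappa)F-\epsilon/4}{\kappa}\ge\frac\epsilon2 .$$

(b) We first isolate the maximum. For $o\in\mathcal O$, let
$$D_o=\max_{\operatorname{dist}(u,o)\le\rho/10}z(u)-\max_{\operatorname{dist}(u,o)\ge2\rho}z(u).$$
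Some $o$ always has $D_o\ge0$. By (G3), adding $20v_o/\ell^2$ to $g$ raises $D_o$ by at least $5\epsilon$. Lemma A.1(b) gives
$$1\le\sum_o\Pr(D_o\ge0)\le2\sum_o\Pr(D_o\ge5\epsilon)+\vartheta .$$
If $D_o\ge5\epsilon$, every maximizer lies within $2\rho$ of $o$. Hence at most $C$ of these events occur together. Each of them implies $F-B\ge5\epsilon$, since among two points at distance at least $4\rho$, one is at distance at least $2\rho$ from $o$. Thus $\Pr(F-B\ge5\epsilon)\ge c$.

Next we adjust the height. Since $\Phi$ is $C$-Lipschitz, the Sudakov–Fernique inequality gives $\mathbb E\max|z|\le C$. For a large enough constant $C$, the set
$$\mathcal A=\{g:\ F-B\ge5\epsilon,\ |F|\le C,\ |\langle g,v_*\rangle|\le C\}$$
therefore has probability at least $c$.

For $g\in\mathcal A$ and $\tau\in[\frac54\epsilon-F,\frac74\epsilon-F]$, the field of $g+\tau v_*$ differs from $z+\tau$ by at most $C\zeta\le\epsilon/4$. It is therefore $0$-accepted. So on each line parallel to $v_*$ that meets $\mathcal A$, the accepted vectors have one-dimensional Gaussian measure at least $c\epsilon$. Fubini's theorem gives (b). ∎

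### A.4 Even spreading

Let $\Psi_t(z,u)=\sigma(z(u))\,\mathbf 1\{z\text{ is }t\text{-accepted}\}\in[0,3\epsilon]$, and let $G_t(W,u)=\mathbb E_g\Psi_t(z_{W,g},u)$.

**Lemma A.4.** *There are deterministic $t\in[0,\epsilon]$ and $\mu\ge c\epsilon^2\rho_0^d$ such that, for each fixed $u\in\mathbb S$, we have $|G_t(W,u)/\mu-1|\le\gamma/16$ with overwhelming probability.*

*Proof.* We first compare nearby weights. Let $W,W'\in\mathcal G$ with $\|W-W'\|_F\le\ell$. By (G1), their feature maps differ by at most $C\ell/\sqrt m$ on $\mathbb S$. By Lemma A.1(a), $|z_{W,g}-z_{W',g}|\le\zeta$ with overwhelming probability. If $v_*'$ is the vector from (G2) for $W'$, it follows that
$$z_{W,g}\le z_{W',\,g+2\zeta v_*'}\le z_{W,g}+4\zeta .$$
Whenever $z\le z'\le z+4\zeta$, the definitions give $\Psi_t(z,u)\le\Psi_{t+4\zeta}(z',u)$. Lemma A.1(b) removes the shift of $g$ and yields
$$G_t(W,u)\le e^{C\ell\zeta}G_{t+4\zeta}(W',u)+\vartheta.\tag{5}$$

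Let $\mu_t$ be the smallest median of $G_t(W,u)$. It is nondecreasing in $t$. It does not depend on $u$, because the law of $W_1$ is rotation invariant.

For fixed $t$ and $u$, the sets $\mathcal G\cap\{G_t\le\mu_t\}$ and $\mathcal G\cap\{G_t\ge\mu_t\}$ have measure at least $1/4$. By Gaussian isoperimetry, $W$ lies within distance $\ell$ of each with overwhelming probability. Applying (5) in both directions gives, with overwhelming probability,
$$e^{-C\ell\zeta}\mu_{t-4\zeta}-\vartheta\le G_t(W,u)\le e^{C\ell\zeta}\mu_{t+4\zeta}+\vartheta.\tag{6}$$
Each side holds whenever its indices lie in $[0,\epsilon]$.

By Lemma A.3, the average of $G_0(W,\cdot)$ over $\mathbb S$ is at least $c\epsilon^2\rho_0^d$ for every $W\in\mathcal G$. Averaging the upper bound in (6) over $W$ and $u$ gives $\mu_{4\zeta}\ge c\epsilon^2\rho_0^d\ge M^{-C}$.

Since $\mu_\epsilon\le1$, the function $\log\mu_t$ grows by at most $C\ell$ on $[4\zeta,\epsilon]$. This interval contains $c\ell^2/\gamma$ consecutive intervals of length $8\zeta$. On one of them the growth is at most $C\gamma/\ell$. Let $t$ be its midpoint and set $\mu=\mu_t$. The claim follows from (6). ∎

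### A.5 Proof of Theorem 3.1

Take $t$ and $\mu$ from Lemma A.4. Put $z_j=z_{W,g_j}$ and
$$S(u)=\frac1{M\mu}\sum_j\Psi_t(z_j,u).$$
Given $W$, the summands are independent and lie in $[0,3\epsilon]$. By (1),
$$\gamma^2M\mu/\epsilon\ge c\gamma^2M\epsilon\rho_0^d\ge c\ell^2 .$$
Lemma A.4 and Chernoff's bound give $|S(u)-1|\le\gamma/8$ with overwhelming probability, for each fixed $u$. Acceptance does not depend on $u$, so $S$ is $M^C$-Lipschitz with overwhelming probability. A union bound over a net then gives $|S-1|\le\gamma/4$ on $\mathbb S$. We may also assume that the conclusion of Lemma A.3(a) holds for all $M$ neurons.

Let $\hat x=\tilde x/|\tilde x|$. On $\mathbb B$,
$$\operatorname{dist}(\hat x,\hat x')\le|x-x'|\le2\operatorname{dist}(\hat x,\hat x').$$
For each accepted neuron that is active at some $x_j\in\mathbb B$, define
$$\psi_j(x)=\frac{\sigma(z_j(\tilde x))}{M\mu\,|\tilde x_j|}=\frac{|\tilde x|}{|\tilde x_j|}\cdot\frac{\sigma(z_j(\hat x))}{M\mu},$$
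and set $\psi_j=0$ for the others. This is $\alpha_j\phi_j$ with $\alpha_j\le M^C$.

The set $\{\psi_j>0\}$ has diameter at most $8\rho=h/2$, which proves property 1. On this set, $|\tilde x|/|\tilde x_j|$ is within $h/2\le\gamma/2$ of 1. Together with the bound on $S$, this proves property 2.

For property 3, suppose that $J$ of the $\psi_j$ do not vanish on a given ball of radius $h$. Their caps from Lemma A.3(a) all lie in one cap of radius $Ch$. Integrating $S\le2$ over that cap gives $J\epsilon\rho_0^d/(M\mu)\le Ch^d$. Since $\|\psi_j\|_\infty\le C\epsilon/(M\mu)$, the sum in property 3 is at most $C(h/\rho_0)^d\le C\ell^{3d}$. ∎

### A.6 Proof of Proposition 3.2

Fix $W\in\mathcal G$. Call a neuron *useful* if it is active at a point with $|x|\le1/2$ and its active set in $\mathbb B$ has diameter at most $h$. Properties 1 and 2 require at least $ch^{-d}$ useful neurons.

Let $F_0=\max_{x\in\mathbb B}z(\hat x)$. For a useful neuron, let $u$ be the point of $\mathbb S$ where this maximum is attained, and choose $e\perp u$ with $|e|=2h$. Since $h\le1/10$, the directions $u\pm e$ correspond to points of $\mathbb B$. These points are at distance greater than $h$ from the maximizer, so $z(u\pm e)\le0$. By (G4) and Lemma A.1(a), this forces $0<F_0\le C\ell h^{3/2}$, outside an event of probability $\vartheta$.

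By (G2), adding $\tau v_*$ to $g$ raises $F_0$ by at least $\tau/2$ for $\tau>0$. Integrating along lines parallel to $v_*$ gives $\Pr(0<F_0\le b)\le Cb$ for every $b>0$. The expected number of useful neurons is therefore at most $C\ell Mh^{3/2}+\vartheta$. Markov's inequality completes the proof. ∎

## B Convergence after teleportation

### B.1 The first step

We add the following events of overwhelming probability to that of Theorem 3.1. Property (G1) holds, $\|a\|\le M$, and the matrix with rows $g_j$ has norm at most $3\sqrt M$. The map $x\mapsto(\phi_j(x))_j$ is then $C$-Lipschitz. Lemma A.1(a), applied to $a$, gives
$$|f_0|\le C\ell,\qquad|f_0(x)-f_0(x')|\le C\ell h\quad\text{for }|x-x'|\le h.\tag{7}$$

Express the teleported iterates in the original coordinates. By the chain rule, they follow gradient descent with rate $\eta s_j^2$ for $a_j$, rate $\eta/s_j^2\le\eta$ for $g_j$, and rate $\eta$ for $W$. Under (2), $\eta s_j^2=\eta+p_j$, where $p_j=\alpha_j/\nu(\phi_j)$, or $p_j=0$ if $\nu(\phi_j)=0$. Note that $p_j$ does not depend on $\eta$.

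Define
$$\hat r_j=\frac{\mathbb E[\psi_j(x)(y-f_0(x))]}{\nu(\psi_j)},$$
with $\hat r_j=0$ if the denominator vanishes. Suppose that the labels are bounded by $M$. The first step changes $a_j$ by $\alpha_j\hat r_j+O(\eta M^C)$, and it changes the hidden weights by $O(\eta M^C)$. All weights remain bounded by $M^C$, and in that region the network is $M^C$-Lipschitz in its weights. If $\eta\le M^{-C}$ for a large enough $C$, then
$$\Big|f_1-f_0-\sum_j\hat r_j\psi_j\Big|\le\frac1M\quad\text{on }\mathbb B.\tag{8}$$
The same argument applies to selective teleportation, with the sum restricted to the selected neurons.

### B.2 Proof of Theorem 3.3

(a) Let $r=f^*-f_0$, and let $x$ lie in the support of $\nu$. If $\psi_j(x)>0$, then $\nu(\psi_j)>0$, and $\hat r_j$ is an average of $r$ over points within $h$ of $x$. By (7), $|\hat r_j-r(x)|\le(k+C\ell)h$. Property 2 and (8) give
$$|f_1(x)-f^*(x)|\le(1+\gamma)(k+C\ell)h+\gamma|r(x)|+1/M\le2kh+C\gamma\ell .$$

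For stability, note that $A$ is positive semidefinite. Its kernel is symmetric and nonnegative, with row integrals at most $1+\gamma$, so $\|A\|\le1+\gamma$. As $\eta\to0$, the operator $\eta K_\theta$ tends to $A$ at both ends of the step, and $\eta\|\nabla\mathcal L\|^2\to\langle r,Ar\rangle$. The decrease in loss tends to
$$\langle r,Ar\rangle-\tfrac12\|Ar\|^2\ge0.45\,\langle r,Ar\rangle .$$
If $Ar\ne0$, both stability conditions therefore hold for small $\eta$.

(b) Each $\psi_j$ is nonzero at no more than one input. Hence $A$ is diagonal, with entries $\sum_j\psi_j(x_i)\in[1-\gamma,1+\gamma]$.

For the rest of this proof, constants may depend on the network and the data. In the original coordinates, consider the region where the hidden weights are within $\delta\le1$ of their initial values and $a$ is within $R$ of its initial value. Let $r$ be the current residual vector and let $\eta\le1$.

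A step from this region moves $a$ by at most $C_1\|r\|_\infty$, with $C_1$ independent of $R$. It moves the hidden weights by at most $C_R\eta\|r\|_\infty$. Take $R=2C_1\|r_0\|_\infty$. The features are Lipschitz in the hidden weights. So if $\|r\|_\infty\le\|r_0\|_\infty$, the next residual $r^+$ and the teleported kernel satisfy
$$\|r^+-(I-A)r\|_\infty\le C_R'(\delta+\eta)\|r\|_\infty,\qquad\|\eta K_\theta-A\|\le C_R'(\delta+\eta).$$
Choose $\delta$ and then $\eta$ so that $C_R'(\delta+\eta)\le\gamma$ and $2C_R\eta\|r_0\|_\infty\le\delta$. Inside the region, each step contracts the residual by $2\gamma\le1/2$. The total movement is then bounded by a geometric series, so by induction the iterates never leave the region. ∎

## C Lower bounds

Put $\varepsilon=k^{-(d+1)/2}$.

**Lemma C.1.** *Let $b$ be smooth and supported in $\{1/4\le|x|\le1/2\}$. For every halfspace $H$, and for $H=\mathbb R^d$,*
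$$\Big|\int_Hb\,e^{ik|x|^2}dx\Big|\le C_b\,\varepsilon .$$

*Proof.* Write $e^{ik|x|^2}=\langle x,\nabla e^{ik|x|^2}\rangle/(2ik|x|^2)$. The divergence theorem produces a boundary integral and an integral of the original form, each with a factor $1/k$.

On $\partial H$ we have $|x|^2=\text{const}+|x'|^2$ with $x'\in\mathbb R^{d-1}$. The Fourier transform of $e^{ik|x'|^2}$ has constant modulus $Ck^{-(d-1)/2}$. The boundary amplitude has bounded support, and its derivatives are bounded uniformly in $H$. By Parseval's identity, the boundary term is at most $C_b\varepsilon$. Repeating this $d$ times leaves a remainder $O(k^{-d})=O(\varepsilon)$. ∎

**Proof of Theorem 3.5.** In both settings we will show that each stable step satisfies
$$|\langle f_{t+1}-f_t,y_k\rangle|\le C\varepsilon\sqrt{\eta_t}\,\|\nabla\mathcal L_t\|.\tag{9}$$
This suffices. Teleportations change neither the function nor the loss, so stability gives $\sum_t\eta_t\|\nabla\mathcal L_t\|^2\le4\mathcal L_0$. By Cauchy–Schwarz,
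$$\langle f_T,f^*\rangle\le\langle f_T-f_0,f^*\rangle\le C\varepsilon\sqrt T\,(1+\|f_0\|).$$
The required accuracy forces $\langle f_T,f^*\rangle\ge\|f^*\|^2/2\ge c$, since $\|y_k\|^2\to\|\chi\|^2/2$. The bound on $T$ follows.

(a) Let $Q(w)=\nu\big(\sigma(\langle w,\tilde x\rangle)\,y_k\big)$. For $w\ne0$, its gradient is the integral of $\tilde x\,y_k$ over the active set. By Lemma C.1, $Q$ is $C\varepsilon$-Lipschitz, and $Q(0)=0$.

Call $w$ *visible* if $\langle w,\tilde x\rangle>0$ for some $|x|\le1/2$. If $w$ is not visible, then $Q(w)=0$.

On the compact set of unit vectors $w$ with $\max_{|x|\le1/2}\langle w,\tilde x\rangle\ge0$, the continuous function $\nu(\sigma(\langle w,\tilde x\rangle))$ is positive. Every visible $w$ therefore satisfies
$$\nu(\sigma(\langle w,\tilde x\rangle))\ge c|w|,\qquad\nu\{\langle w,\tilde x\rangle>0\}\ge c .$$
Keeping only the derivatives with respect to output weights and biases, we get
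$$\lambda(\theta)\ge\langle1,K_\theta1\rangle=\|\nabla_\theta\,\nu(f_\theta)\|^2\ge c\sum_{j\text{ visible}}(|w_j|^2+a_j^2).\tag{10}$$

Suppose that a neuron moves from $(a,w)$ to $(a',w')$. Then $|a'Q(w')-aQ(w)|$ is at most $C\varepsilon$ times

- $|a'||w'-w|+|w||a'-a|$, if both $w$ and $w'$ are visible;
- $|a'||w'-w|$, if only $w'$ is visible;
- $|a||w'-w|$, if only $w$ is visible.

It is zero if neither is visible. Summing over neurons, and using Cauchy–Schwarz and (10) at both ends, gives
$$|\langle f_{\theta'}-f_\theta,y_k\rangle|\le C\varepsilon\sqrt{\max\{\lambda(\theta),\lambda(\theta')\}}\;\|\theta'-\theta\| .$$
For a stable step this is (9).

(b) Here $\lambda=\|K_\infty\|\ge c$ and $\|\nabla\mathcal L_t\|^2=\langle r_t,K_\infty r_t\rangle$, with $r_t=f^*-f_t$. The kernel has the form $|\tilde x||\tilde x'|\,\kappa(\langle\hat x,\hat x'\rangle)$. We use the result of Bietti & Bach (2021) that, at every fixed depth, the eigenvalue of $\kappa$ on spherical harmonics of degree $j$ on $\mathbb S$ is at most $C(1+j)^{-(d+1)}$.

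Changing variables to the sphere gives
$$\langle y_k,K_\infty y_k\rangle\le C\|Y\|_{H^{-(d+1)/2}}^2\le C\|Y\|_{L^2}\|Y\|_{H^{-(d+1)}} .$$
Here $Y$ is a fixed smooth amplitude times $\cos(k\Theta)$, and the smooth phase $\Theta$ has no critical point on the support of the amplitude. Integrating by parts $d+1$ times against a test function gives $\|Y\|_{H^{-(d+1)}}\le Ck^{-(d+1)}$. Thus $\langle y_k,K_\infty y_k\rangle\le C\varepsilon^2$. Since $\eta_t\le2/\lambda\le C$, Cauchy–Schwarz applied to $\eta_t\langle K_\infty r_t,y_k\rangle$ gives (9). ∎

## D Generalization

### D.1 Proof of Theorem 4.1

Fix an initialization for which the events of Appendix B.1 hold, and let $r=f^*-f_0$. By (8),
$$f_1=f_0+\sum_je_j\psi_j+O(1/M).$$
Here $e_j$ is the empirical average $\hat r_j$ if neuron $j$ is teleported, and $e_j=0$ otherwise.

Put $n_j=\sum_i\psi_j(x_i)$ and $\tau_j^2=\sum_i\psi_j(x_i)^2/n_j^2$, with $\tau_j=1$ if $n_j=0$. Then $\tau_j^2\le\min\{1,\|\psi_j\|_\infty/n_j\}$. The variance of $n_j$ is at most $n\nu(\psi_j)\|\psi_j\|_\infty$. Splitting at $n_j=n\nu(\psi_j)/2$ and applying Chebyshev's inequality gives
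$$\nu(\psi_j)\,\mathbb E\tau_j^2\le6\|\psi_j\|_\infty/n.\tag{11}$$

Condition on the inputs. By Hoeffding's inequality, with overwhelming probability the noise contributes at most $\ell\tau_j$ to every $\hat r_j$. The error is always at most $C\ell$, so the exceptional event contributes only $\vartheta$ to the risk.

When $n_j>0$, rule (3) is equivalent to $|\hat r_j|>\ell\tau_j$. In both parts of the theorem, property 1 and (7) therefore give
$$|e_j-r(x)|\le C\ell(h+\tau_j)\quad\text{whenever }\psi_j(x)>0 .$$
This also holds when $n_j=0$, since then $e_j=0$, $\tau_j=1$ and $|r|\le C\ell$.

In (b), let $\mathcal J$ index the $\psi_j$ that do not vanish on the given ball, and let $U$ be the $h$-neighborhood of that ball. If $j\notin\mathcal J$, then $\hat r_j$ is pure noise, so $e_j=0=r(x)$ wherever $\psi_j(x)>0$. In (a), take $R=1$ and $U=\mathbb B$, and let $\mathcal J$ contain all indices.

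In both cases $\nu(U)\le CR^d$, and property 3 gives $\sum_{j\in\mathcal J}\|\psi_j\|_\infty\le C\ell^{3d}(R/h)^d$. Now write
$$\sum_je_j\psi_j-r=\sum_{j\in\mathcal J}\psi_j(e_j-r)+\Big(\sum_j\psi_j-1\Big)r .$$
Cauchy–Schwarz, property 2 and (11) give
$$\mathbb E\|f_1-f^*\|^2\le C\ell^2\Big(h^2\nu(U)+\frac1n\sum_{j\in\mathcal J}\|\psi_j\|_\infty\Big)+\frac C{M^2}\le\ell^CR^d\Big(h^2+\frac1{nh^d}\Big).$$
Both terms in the last bracket equal $n^{-2/(d+2)}$. ∎

### D.2 Proof of Proposition 4.2

Choose $J\ge cR^{-d}$ disjoint balls of radius $R$ in $\mathbb B$, with centers $o_q$, and put $b_q=(R-|x-o_q|)_+$. Each $f_0+b_q$ is an admissible target. The $b_q$ are orthogonal and have a common norm $\beta$, with $\beta^2=cR^{d+2}$.

The noise contributes $V=\mathbb E\sum_i\|V_i\|^2$ to the risk at every target. If $V\ge J/(4n)$, the risk is at least $cR^{-d}/n=cR^{d+2}$.

Otherwise, let $v_{qi}=\langle V_i,b_q/\beta\rangle$. By Bessel's inequality, some $q$ satisfies $\mathbb E\sum_iv_{qi}^2\le V/J\le1/(4n)$. At this target, Cauchy–Schwarz gives
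$$\mathbb E\langle\hat f-f_0,b_q/\beta\rangle=\mathbb E\sum_iv_{qi}b_q(x_i)\le\sqrt{\tfrac1{4n}}\,\sqrt{n\beta^2}=\frac\beta2 .$$
The true coefficient is $\beta$, so the risk is at least $\beta^2/4$. In both cases the risk is at least $cR^{d+2}=cR^dn^{-1/(d+1)}$. ∎
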